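# Constant Rounds for Locally Edge-Private (2+η)-Approximate Core Numbers: Additive Error $n^{\alpha}$ Is Enough, and $n^{o(1)}$ Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for $k$-core decomposition under local edge differential privacy (LEDP) peel a graph one layer per round of communication. Mundra, Papamanthou, Shun, and Liu use degree thresholding to obtain a $(2+\eta)$-approximation with polylogarithmic additive error in $O(\log n\log D_{\max})$ rounds, where $D_{\max}$ is the maximum degree. This paper asks how far the number of rounds can fall.

Fix a privacy parameter $\varepsilon\le1$ and an approximation factor above $2$. For additive error $\zeta$ with $\log^5 n\le\zeta\le\sqrt n$, put $\rho=\log n/\log\zeta$. We prove that under pure LEDP, $\Omega(\rho)$ rounds are necessary and $O(\rho^3)$ rounds are sufficient. Constantly many rounds therefore suffice exactly when $\zeta=n^{\Omega(1)}$. The algorithm also returns a low out-degree ordering. It builds a private spectral synopsis of the graph and uses it to simulate many peeling steps at once. The lower bound holds for every constant factor, on graphs of maximum degree $O(\zeta)$.

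## 1 Introduction

The core number of a node measures how deep it lies in a well-connected part of a network. When edges are sensitive and no curator is trusted, core numbers have to be computed from randomized messages that each node derives from its own adjacency list. This is the LEDP model. Every round requires the nodes to respond and then wait for one another, so rounds are a principal cost.

Mundra et al. [1] reduce this cost by letting a node's noisy degree limit the number of rounds in which it takes part. Their algorithm, like the other polylogarithmic-error algorithms [2–5], still advances one peeling step per round. Randomized Response needs only one round, but its degree estimates carry noise of order $\sqrt n/\varepsilon$. We know of no earlier algorithm that combines $o(\log n)$ rounds, a constant factor, and additive error $n^{1/2-\Omega(1)}$.

We determine the number of rounds up to a polynomial (Table 1). The contributions are as follows.

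- **Constant rounds for every polynomial error.** For fixed $\alpha,\eta\in(0,1]$, we compute $(2+\eta)$-approximate core numbers and a low out-degree ordering with additive error $2n^\alpha/\varepsilon$ in $O_\eta(\alpha^{-3})$ rounds. Theorem 4.4 gives the whole tradeoff. It holds on all graphs, under the privacy definition of [1].

- **A lower bound for every factor.** For $\varepsilon\le1$, computing core numbers with factor $\phi$ and additive error $\zeta$ takes $\Omega(\log n/\log(2\phi+\zeta))$ rounds, even at maximum degree $O(\phi+\zeta)$ (Theorem 5.2). Hence the factor $\log n$ in the round bound of [1] cannot be replaced by $\log D_{\max}$. For constant $\varepsilon$ and a suitable polylogarithmic degree bound, that round bound is within $O((\log\log n)^2)$ of optimal.

- **A few-round spectral synopsis.** Given a degree bound $D$ with $\varepsilon D\ge n^{\alpha}$, we approximate the adjacency matrix to operator-norm error $Dn^{-\Omega(\alpha)}$ in $O(\alpha^{-2})$ rounds (Theorem 3.3).

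| | Factor | Additive error | Rounds |
|---|---|---|---|
| Dhulipala et al. [2] | $2+\eta$ | $O(\log^3 n)$ | $O(\log n)$ |
| Mundra et al. [1] | $2+\eta$ | $O(\log D_{\max}\log^2 n)$ | $O(\log n\log D_{\max})$ |
| Sparse vector method [3, 5] | $2+\eta$ | $O(\log n)$ | $O(\log^2 n)$ |
| **This work, algorithm** | $2+\eta$ | $\zeta$ | $O((\log n/\log\zeta)^3)$ |
| **This work, lower bound** | any constant | $\zeta$ | $\Omega(\log n/\log\zeta)$ |

*Table 1: Bounds under pure privacy, for constant $\eta$, constant $\varepsilon\le1$, and $\log^5n\le\zeta\le\sqrt n$.*

The two new bounds do not match: a cubic gap remains. The results are asymptotic and the constants are large. We count rounds and do not bound the coordinator's running time.

### 1.1 Related Work

Dhulipala et al. [2] gave the first LEDP algorithm for core numbers. Its analysis rests on an upper and a lower degree invariant, which [1] retains. Our algorithm establishes invariants of the same form without visiting the levels one round at a time.

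Dhulipala, Li, and Liu [3] and Henzinger, Sricharan, and Zhu [4] removed the multiplicative error by using many more rounds; see also [5]. The closest earlier lower bound is in [4]: one-round algorithms without multiplicative error have additive error $\Omega(\sqrt n)$.

Chan, Sozio, and Sun [6] proved logarithmic upper and lower bounds on the rounds needed for approximate core numbers when nodes talk only to their neighbors. Blin et al. [7] treat factors below $2$ under bandwidth limits. These lower bounds do not transfer to our setting, because without privacy a coordinator learns the whole graph in one round. Our hard instance is a tree, in the spirit of [6], and its analysis resembles that of broadcasting on trees [8]. Ghaffari, Lattanzi, and Mitrović [9] compress peeling rounds in parallel computation by collecting sampled edges, which edge privacy does not allow.

Our synopsis builds on the noisy power method [10]. Fan et al. [11] study private spectral approximation in the central model. Repeatedly correcting a residual in a $p$-norm is familiar from regression [12]. Correcting an approximate simulation by parallel accurate evaluations is the idea of the parareal method [13].

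## 2 Preliminaries

Graphs are simple and undirected, with public node set $V=[n]$. Logarithms are base two unless written $\ln$. We write $\deg(v,S)$ for the number of neighbors of $v$ in $S$. *With high probability* (whp) means with probability at least $1-n^{-c}$, for any constant $c$ fixed in advance. In Sections 3 and 4, $n$ is sufficiently large in terms of $c$ and $\eta$.

### 2.1 Privacy Tools

In each *round*, an untrusted coordinator publishes instructions, and the nodes simultaneously publish messages. Nodes have independent private coins. The coordinator's coins are part of the transcript.

**Definition 2.1 (LEDP [1, 2]).** An *$\varepsilon$-local randomizer* is a randomized function of an adjacency list whose output probabilities change by a factor of at most $e^\varepsilon$ when one neighbor is added or removed. An algorithm is *$\varepsilon$-LEDP* if every message comes from a local randomizer and, for each pair of nodes, the parameters of all their randomizers sum to at most $\varepsilon$.

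An algorithm is *$\varepsilon$-transcript-private* if changing one edge changes the probability of any set of transcripts by a factor of at most $e^\varepsilon$. Here nodes may keep private state between rounds. Every $\varepsilon$-LEDP algorithm is $\varepsilon$-transcript-private, by composition. Our algorithm meets Definition 2.1, and our lower bound covers the larger class.

Adding independent $\mathrm{Lap}(\Delta/\varepsilon)$ noise to each coordinate of a function of $\ell_1$-sensitivity $\Delta$ gives an $\varepsilon$-local randomizer [14]. The argument of $\mathrm{Lap}$ is its scale. A *standard* Laplace variable has mean $0$ and variance $1$.

**Lemma 2.2.** *Let $\xi$ have independent standard Laplace entries, and let $y=a^\top\xi$ and $y'=a'^\top\xi$. Then:*

1. *$\Pr[|y|>\lambda\|a\|_2]\le4e^{-\lambda}$ and $\Pr[|y|\ge\|a\|_2/2]\ge1/11$.*
2. *Whp, the average of $Q$ independent copies of $yy'$ is within $O(\log^3n/\sqrt Q)\,\|a\|_2\|a'\|_2$ of $a^\top a'$.*

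*Proof.* Normalize $a$ and $a'$ to unit length. Then $\mathbb Ee^{\pm y}=\prod_j(1-a_j^2/2)^{-1}\le2$ and $\mathbb Ey^4\le6$. The Markov and Paley–Zygmund inequalities give part 1.

By the tail bound, $yy'$ has $L^m$ norm $O(m^2)$. By the Marcinkiewicz–Zygmund inequality, the centered average has $L^m$ norm $O(m^{5/2}/\sqrt Q)$. Apply Markov's inequality with $m=\Theta(\log n)$. ∎

### 2.2 Problem Definitions

The core number $\mathrm{core}(v)$ is the largest $k$ such that $v$ lies in a subgraph of minimum degree at least $k$. The degeneracy is $d=\max_v\mathrm{core}(v)$.

**Definition 2.3.** Estimates $\hat k(v)$ are *$(\phi,\zeta)$-approximate core numbers* if, for all $v$,
$$\mathrm{core}(v)-\zeta\le\hat k(v)\le\phi\,\mathrm{core}(v)+\zeta .$$
An ordering of $V$ is a *$(\phi,\zeta)$-approximate low out-degree ordering* if every node has at most $\phi d+\zeta$ later neighbors.

**Lemma 2.4.** *Let $X=\{v:\mathrm{core}(v)\le\kappa\}$. Every $S\subseteq V$ satisfies $\sum_{v\in X\cap S}\deg(v,S)\le2\kappa|X\cap S|$.*

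*Proof.* Repeatedly deleting a node of degree at most $\kappa$ deletes exactly $X$. Charge each edge of $G[S]$ that meets $X$ to its first deleted endpoint. Each node of $X\cap S$ is charged at most $\kappa$ times, and each such edge contributes at most $2$ to the sum. ∎

### 2.3 Matrix Tools

For $x\in\mathbb R^n$ let $|x|_q=(\frac1n\sum_u|x_u|^q)^{1/q}$. For a matrix $X$ with $n$ rows, let $|X|_q$ be this norm of its $n$ singular values. The operator norm is $\|X\|=|X|_\infty$, and $\langle X,Y\rangle=\frac1n\mathrm{tr}(X^\top Y)$. We use the following standard facts [15].

- **(M1)** $|X|_q$ is nondecreasing in $q$, and $\|X\|\le n^{1/q}|X|_q$. For square $X$, $|XY|_q\le|X|_a|Y|_b$ whenever $1/q=1/a+1/b$.
- **(M2)** If $f$ is the vector of Euclidean row norms of $X$ and $q\ge2$, then $|f|_q\le|X|_q$.
- **(M3)** If $X$ has absolute row sums at most $a$ and absolute column sums at most $b$, then $\|X\|\le\sqrt{ab}$. If $a=b=1$, then $X$ is a contraction on $\ell_q$ for every $q\ge1$.

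**Lemma 2.5.** *For symmetric $M,N$ and even $p\ge2$,*
$$|M-N|_p^p\le p\,2^{p-2}\,\langle M^{p-1}-N^{p-1},\,M-N\rangle .$$

*Proof.* Let $\Phi(X)=|X|_p^p$. The Clarkson–McCarthy inequality [16] states that
$$\Phi\Big(\frac{M+N}2\Big)+\Phi\Big(\frac{M-N}2\Big)\le\frac{\Phi(M)+\Phi(N)}2 .$$
On symmetric matrices, $\Phi$ is convex with gradient $pX^{p-1}$. Averaging its tangent lower bounds at $M$ and at $N$ gives
$$\Phi\Big(\frac{M+N}2\Big)\ge\frac{\Phi(M)+\Phi(N)}2-\frac p4\langle M^{p-1}-N^{p-1},M-N\rangle .$$
Combine the two inequalities. ∎

## 3 Spectral Synopsis in Few Rounds

Let $U\subseteq V$ be public, and let $A$ be the adjacency matrix of $G[U]$, padded with zeros to size $n\times n$. Let $D$ be a public bound on the degrees of $G[U]$. Then $P=A/D$ lies in the convex set $\mathcal K$ of symmetric nonnegative matrices with row sums at most $1$. The goal is to approximate $P$ in operator norm.

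The difficulty is that $P$ may have about $n/D$ large eigenvalues, while the nodes can afford far fewer accurate matrix–vector products. We therefore do not try to find eigenvectors. We estimate the *entries* of a high power of the current residual, which takes few vectors. Entrywise accuracy suffices because matrices in $\mathcal K$ have bounded row sums. Lemma 2.5 then turns it into a smaller residual.

### 3.1 Algorithm Description

The inputs are $U$, $D$, a per-round privacy parameter $\varepsilon_1$, and an accuracy parameter $w$ with
$$2^{3\sqrt{\log n}}\le w\le n,\qquad\varepsilon_1D\ge w^{33}.\tag{1}$$
Set
$$p=2\lceil\log n/\log w\rceil,\quad h=p/2,\quad Q=\lceil w^9\rceil,\quad L=C\log n,$$
where $C$ is a large constant. By (1), $p2^p\le w$, and every fixed power of $\log n$ is $w^{o(1)}$.

**Coordinator.** The coordinator keeps an estimate $\hat P$ and multiplies random vectors by $P-\hat P$ with the help of the nodes. The rows of these vectors can have very different magnitudes. Before each multiplication, one block of vectors is used to measure the magnitudes and is then discarded. This keeps the noise scales independent of the randomness in the remaining blocks.

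**Nodes.** A node sums its neighbors' entries separately for each magnitude. The coordinator ignores magnitudes at which the node has few neighbors, since their noise could swamp the rest.

> **Algorithm 1: Synopsis.** Set $\hat P=0$. For $j=0,\dots,2p-1$, run the following *stage* with $\theta=w^{-j/p}$. Then return $\hat A=D\hat P$.
>
> 1. Draw a public matrix $Y_0$ of independent standard Laplace entries. It has $n$ rows and blocks $0,\dots,h$ of $Q$ columns each.
> 2. For $i=0,\dots,h-1$, perform one round:
>    - **(a)** Let $b_u$ be the least power of two that is at least $\theta^i$ and at least $L\max_{c\in\text{block }i}|Y_i(u,c)|$. Discard block $i$. Clip the rest of row $u$ to $[-b_u,b_u]$. Nodes with the same value $b_u=b$ form *class* $b$.
>    - **(b)** For each class $b$, each $v\in U$ considers its neighbors $u\in U$ in that class. It releases their number plus $\mathrm{Lap}(2/\varepsilon_1)$. For each remaining column $c$, it releases $\sum_uY_i(u,c)/b+\mathrm{Lap}(pQ/\varepsilon_1)$.
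>    - **(c)** A class is *kept for $v$* if its noisy count is at least $4L/\varepsilon_1$. No class is kept for $v\notin U$. Set
>    $$Y_{i+1}(v,c)=\sum_{b\text{ kept for }v}\frac bD\cdot(\text{released sum for }v,b,c)-(\hat PY_i)(v,c).$$
> 3. Using block $h$ only, set $W=Y_{h-1}Y_h^\top/Q$.
> 4. Replace $\hat P$ by a minimizer over $X\in\mathcal K$ of the convex function $\frac1p|X-\hat P|_p^p-\langle W,X\rangle$.

### 3.2 Theoretical Analysis

**Privacy Guarantees.**

**Lemma 3.1.** *Algorithm 1 uses $p^2$ rounds. In each round, each node runs an $\varepsilon_1$-local randomizer, whether or not the degree bound holds.*

*Proof.* There are $2p$ stages of $p/2$ rounds. One neighbor lies in one class. It changes one count by at most $1$, and it changes at most $hQ=pQ/2$ sums by at most $1$ each. The counts and the sums therefore cost $\varepsilon_1/2$ each. ∎

**Approximation Guarantees.** From now on, assume (1) and that $G[U]$ has maximum degree at most $D$.

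**Lemma 3.2.** *Suppose a stage begins with $M=P-\hat P$ satisfying $|M|_p\le\theta$. Whp, every matrix $H$ with absolute row and column sums at most $2$ satisfies*
$$|\langle H,\,W-M^{p-1}\rangle|\le w^{-4}\theta^{p-1}.$$

*Proof.* We analyze the stage without clipping, and show that whp clipping would change nothing. Regard each noise term as a multiple of a standard Laplace variable drawn in advance.

Let $\mathcal F_i$ consist of the variables of blocks $0,\dots,i-1$ and the count noise of steps $0,\dots,i-1$. The scales and kept classes of step $i$ are determined by $\mathcal F_{i+1}$. Step (c) reads
$$Y_{i+1}=(M-E_i)Y_i+\Gamma_i\Xi_i .$$
Here row $v$ of $E_i$ contains the entries of $P$ in classes not kept for $v$. The matrix $\Xi_i$ consists of fresh standard Laplace variables. The matrix $\Gamma_i$ holds their coefficients, and its rows have disjoint supports.

Consequently, given $\mathcal F_i$, the columns of $Y_i$ in blocks $i,\dots,h$ are independent copies of $F_i\xi$, where $\xi$ is a vector of independent standard Laplace variables and
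$$F_0=I,\qquad F_{i+1}=[\,(M-E_i)F_i,\ \Gamma_i\,].$$
Pad matrices with zero columns where needed. Put $\Delta_i=F_i-M^i$ and $\nu=w^{-7}$. We prove by induction that whp, for $i\le h$,
$$|\Delta_i|_{p/i}\le(\theta+2\nu)^i-\theta^i,\tag{2}$$
where $p/0=\infty$. By (M1), $|M^i|_{p/i}\le\theta^i$. Also $\theta\ge w^{-2}$ and $p/i\ge2$. So (2) implies
$$|F_i|_{p/i}\le(\theta+2\nu)^i\le2\theta^i,\qquad|\Delta_i|_2\le2pw^{-5}\theta^i.\tag{3}$$
The case $i=0$ is trivial. Assume (2) for some $i<h$.

*Scales.* Let $f_u$ be the norm of row $u$ of $F_i$. By Lemma 2.2, whp every entry in row $u$ of $Y_i$ has magnitude at most $Lf_u/2$, and some entry of that row in block $i$ has magnitude at least $f_u/2$. Thus nothing is clipped, and
$$\theta^i\le b_u\le2\theta^i+L^2f_u .$$
By (3), $f_u\le2\sqrt n\,\theta^i$, so there are $O(\log n)$ classes. By (M2) and (3), $|b|_{p/i}\le4L^2\theta^i$.

*Ignored edges.* Whp every count is within $2L/\varepsilon_1$ of the truth. A class not kept for $v$ then contains at most $6L/\varepsilon_1$ neighbors of $v$. Hence $E_i$ has row sums $O(\log^2n/(\varepsilon_1D))$ and column sums at most $1$. By (M3) and (1), $\|E_i\|\le\nu$.

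*Noise.* A class kept for $v$ contains at least $1/\varepsilon_1$ neighbors of $v$. The norm $\sigma_v$ of row $v$ of $\Gamma_i$ therefore satisfies
$$\sigma_v^2=2\Big(\frac{pQ}{\varepsilon_1D}\Big)^2\sum_{b\text{ kept for }v}b^2\le\frac{2(pQ)^2}{\varepsilon_1D}\sum_uP_{vu}b_u^2 .$$
The $\sigma_v$ are the singular values of $\Gamma_i$, and $P$ is a contraction on $\ell_{p/(2i)}$. Therefore
$$|\Gamma_i|_{p/i}\le\frac{\sqrt2\,pQ}{\sqrt{\varepsilon_1D}}\,|b|_{p/i}\le w^{-7.5+o(1)}\theta^i\le\nu\theta^i .$$

*Induction step.* We have $\Delta_{i+1}=[\,M\Delta_i-E_iF_i,\ \Gamma_i\,]$. By (M1),
$$|\Delta_{i+1}|_{p/(i+1)}\le\theta|\Delta_i|_{p/i}+\nu|F_i|_{p/i}+\nu\theta^i\le(\theta+2\nu)^{i+1}-\theta^{i+1}.$$
This proves (2).

*The estimate $W$.* Decompose
$$W-M^{p-1}=(W-F_{h-1}F_h^\top)+\Delta_{h-1}F_h^\top+M^{h-1}\Delta_h^\top .$$
In each of the last two terms, entry $(u,v)$ is at most the product of the two corresponding row norms. For the first term, condition on $\mathcal F_h$ and apply Lemma 2.2. Whp its entry $(u,v)$ is at most $\lambda=O(\log^3n/\sqrt Q)$ times the product of the norms of row $u$ of $F_{h-1}$ and row $v$ of $F_h$.

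By (M3), $\frac1n\sum_{u,v}|H_{uv}|x_uy_v\le2|x|_2|y|_2$ for all vectors $x,y$. With (M2) and (3), this gives
$$|\langle H,W-M^{p-1}\rangle|\le2\,(4\lambda+4pw^{-5}+2pw^{-5})\,\theta^{p-1}\le w^{-4}\theta^{p-1}.\qquad∎$$

**Theorem 3.3.** *If (1) holds and $G[U]$ has maximum degree at most $D$, then whp Algorithm 1 returns $\hat A$ with $\|A-\hat A\|\le D/w$.*

*Proof.* We show that stage $j$ begins with $|P-\hat P|_p\le w^{-j/p}$. This holds for $j=0$ because $\|P\|\le1$.

Consider a stage with $M=P-\hat P$ and $|M|_p\le\theta$. Let $\hat P'$ be the new estimate, and put $N=\hat P'-\hat P$. The new residual is $H=P-\hat P'=M-N$, and its absolute row and column sums are at most $2$.

Since $P\in\mathcal K$, first-order optimality in Step 4 gives $\langle N^{p-1}-W,H\rangle\ge0$. By Lemmas 2.5 and 3.2,
$$|H|_p^p\le p2^{p-2}\langle M^{p-1}-W,H\rangle\le p2^{p-2}w^{-4}\theta^{p-1}\le\theta^p/w .$$
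The last step uses $\theta\ge w^{-2}$ and $p2^p\le w$. This completes the induction.

After $2p$ stages, $\|P-\hat P\|\le n^{1/p}w^{-2}\le1/w$. ∎

## 4 $k$-Core Decomposition using the Synopsis

Peeling the synopsis is not enough. An operator-norm bound allows the rows of a few nodes to be entirely wrong, and we need a guarantee for every node. The coordinator therefore proposes many peeling steps at once, the nodes check all of them in one round, and the coordinator repairs the proposal. Each repair divides the number of incorrect nodes by a fixed power of the error parameter.

### 4.1 Algorithm Description

Fix $\eta\in(0,1]$ and put $\gamma=\eta/10$. Let $Z$ be the error parameter. For now assume $2^{(\log n)^{2/3}}\le Z\le n$; smaller $Z$ is handled in Theorem 4.4.

We use the thresholds $k_j=(1+\gamma)^jZ/\varepsilon$, from $j=0$ up to the first one that is at least $4n$. Each threshold has its own *run*, and all runs proceed in parallel. For the run with threshold $k$, set
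$$z=Z^{1/200},\quad R=\Big\lceil\frac{\log n}{\log z}\Big\rceil+1,\quad D=kz^2,\quad w=z^6,$$
$$s=\frac{\gamma k}{5R},\quad\Lambda=3+\frac{2k}s,\quad T=\Big\lfloor\frac{\log z}{\log\Lambda}\Big\rfloor,\quad J=\Big\lceil\frac{4\ln z}{\gamma T}\Big\rceil .$$
Each run takes $r=R(1+p^2+JR)$ rounds, with $p$ as in Section 3. Let $\varepsilon_1=\varepsilon/(2r\cdot\#\text{runs})$.

The quantities $R$, $\Lambda$, $T$ and $\varepsilon/\varepsilon_1$ are at most polylogarithmic in $n$, and hence are $z^{o(1)}$. In particular, $T\ge1$ and (1) holds.

Given a set $U$ of *movable* nodes, a *chain* is a sequence $S_0\supseteq\dots\supseteq S_T$ with $S_0\setminus S_T\subseteq U$.

**Definition 4.1.** A node $v\in U$ is *$\tau$-correct* in a chain if the following hold for every $i<T$ with $v\in S_i$:

- (upper invariant) if $v\notin S_{i+1}$, then $\deg(v,S_i)\le k+\tau$;
- (lower invariant) if $v\in S_{i+1}$, then $\deg(v,S_i)\ge k-\tau$.

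> **Algorithm 2: Repair**$(S_0,\dots,S_T;\tau)$.
>
> **Nodes.** Each $v\in U\cap S_0$ releases $\tilde d(v,i)=\deg(v,S_i)+\mathrm{Lap}(T/\varepsilon_1)$ for all $0\le i<T$.
>
> **Coordinator.** Set $S_0'=S_0$. For $i=0,\dots,T-1$ and $v\in U\cap S_i'$, compute
> $$e(v,i)=\tilde d(v,i)+\big(\hat A(\mathbf 1_{S_i'}-\mathbf 1_{S_i})\big)_v .$$
> - If $e(v,i)<k-\tau-3s$, omit $v$ from $S'_{i+1}$.
> - If $e(v,i)>k+\tau+3s$, put $v$ in $S'_{i+1}$.
> - Otherwise, put $v$ in $S'_{i+1}$ exactly when $v\in S_{i+1}$.
>
> Nodes of $S_0\setminus U$ stay in every set. Return $S'_0,\dots,S'_T$.

> **Algorithm 3: One run.** Set $S=V$ and repeat the following *epoch* $R$ times.
>
> 1. Each $v\in S$ releases $\deg(v,S)+\mathrm{Lap}(1/\varepsilon_1)$. Let $U$ contain the nodes whose value is at most $3D/4$.
> 2. Compute $\hat A$ for $G[U]$ with Algorithm 1.
> 3. Repeat $J$ times:
>    - Start from the chain $S_0=\dots=S_T=S$.
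>    - Apply Repair $R$ times, with $\tau=0,5s,\dots,5(R-1)s$.
>    - *Commit* the $T$ steps of the final chain and set $S=S_T$.

**Output.** Let $j(v)$ be the first run that removes $v$, and return $\hat k(v)=(1+\gamma)k_{j(v)}$. For the ordering, take the first run that removes every node. Sort the nodes by the committed step that removes them, breaking ties by ID. If a required run does not exist, output arbitrary values.

### 4.2 Theoretical Analysis

**Privacy Guarantees.** In each round of each run, a node uses an $\varepsilon_1$-local randomizer. This follows from Lemma 3.1 and the Laplace mechanism. Each node spends at most $\varepsilon/2$ in total, so the algorithm is $\varepsilon$-LEDP.

**Approximation Guarantees.** Since $k\ge z^{200}/\varepsilon$, whp every noisy degree in Algorithms 2 and 3 is within $s\le D/4$ of the truth. Then in each epoch $G[U]$ has maximum degree at most $D$, and every $v\in S\setminus U$ starts the epoch with $\deg(v,S)>D/2$. By Theorem 3.3, whp every synopsis satisfies
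$$\|A-\hat A\|\le kz^{-4}.\tag{4}$$
The next two lemmas assume these events.

**Lemma 4.2 (Repair).** *Suppose $\tau+5s\le k$ and at most $\beta$ nodes are not $\tau$-correct in the input chain. Then at most $\beta/z^2$ nodes are not $(\tau+5s)$-correct in the output chain.*

*Proof.* Let $C_i=S_i\triangle S_i'$, which is a subset of $U$, and let $c_i=\max_{j\le i}|C_j|$. Define
$$B_i=\big\{v:\ \big|\big((A-\hat A)(\mathbf 1_{S_i'}-\mathbf 1_{S_i})\big)_v\big|>s\big\}.$$
By (4), $|B_i|\le(kz^{-4}/s)^2|C_i|\le z^{-7}c_i$. For $v\in(U\cap S'_i)\setminus B_i$ we have
$$|e(v,i)-\deg(v,S_i')|\le2s .$$
The decision about such a node at step $i$ therefore obeys both invariants with tolerance $\tau+5s$. So at most $Tz^{-7}c_T$ nodes are incorrect in the output. It remains to bound $c_T$.

A node in $C_{i+1}\setminus C_i$ lies in $U\cap S_i\cap S_i'$. Suppose a node $v$ of this set is $\tau$-correct in the input, is outside $B_i$, and has at most $s$ neighbors in $C_i$. Then $|e(v,i)-\deg(v,S_i)|\le3s$. The coordinator thus repeats the old decision, and $v\notin C_{i+1}$.

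To count the nodes with more than $s$ neighbors in $C_i$, we bound the number of edges from $C_i$ to $U\cap S_i\cap S_i'$. Let $u\in C_i$.

- If $u\notin S_i$ and $u$ is $\tau$-correct in the input, its upper invariant gives $\deg(u,S_i)\le2k$.
- If $u$ left the output chain at step $j<i$ and $u\notin B_j$, then $\deg(u,S_i')\le\deg(u,S'_j)\le2k$.
- At most $\beta+Tz^{-7}c_i$ nodes fall in neither case. Each has at most $D$ neighbors in $U$.

Since $1+D/s\le z^3$ and $T\le z$, we obtain
$$c_{i+1}\le c_i+\beta+z^{-7}c_i+\frac{2kc_i+D(\beta+Tz^{-7}c_i)}s\le\Lambda c_i+z^3\beta .$$
As $c_0=0$, this gives $c_T\le\Lambda^Tz^3\beta\le z^4\beta$. Hence $Tz^{-7}c_T\le\beta/z^2$. ∎

After $R$ repairs, at most $nz^{-2R}<1$ nodes are incorrect. So in every committed chain, *every* movable node is $\gamma k$-correct.

**Lemma 4.3.** *Let $\kappa=\frac{(1-\gamma)k}{2(1+\gamma)}$. The run with threshold $k$ removes every node with $\mathrm{core}(v)\le\kappa$, and no node with $\mathrm{core}(v)>(1+\gamma)k$.*

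*Proof.* Consider a subgraph of minimum degree above $(1+\gamma)k$. The first committed step that removes one of its nodes would violate the upper invariant. This proves the second claim.

Let $X=\{v:\mathrm{core}(v)\le\kappa\}$, and suppose an epoch starts with $|X\cap S|=x$. By Lemma 2.4, at most $4\kappa x/D\le2x/z^2$ of these nodes lie outside $U$.

A movable node that survives a committed step from $S_i$ has $\deg(v,S_i)\ge(1-\gamma)k=2\kappa(1+\gamma)$. Applying Lemma 2.4 again,
$$|X\cap S_{i+1}|\le\frac{|X\cap S_i|}{1+\gamma}+\frac{2x}{z^2}.\tag{5}$$
The epoch commits $JT\ge4\gamma^{-1}\ln z$ steps, so $(1+\gamma)^{-JT}\le z^{-2}$. At the end of the epoch,
$$|X\cap S|\le\frac x{z^2}\Big(1+\frac{2(1+\gamma)}\gamma\Big)\le\frac xz .$$
After $R$ epochs, $X\cap S$ is empty. ∎

**Theorem 4.4.** *Fix $\eta\in(0,1]$. For all sufficiently large $n$, all $\varepsilon\in(0,1]$, and all $Z$ with $\log^4n\le Z\le n$, there is an $\varepsilon$-LEDP algorithm with*
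$$O_\eta\big((\log n/\log Z)^3\big)$$
*rounds that, on every $n$-node graph, whp returns $(2+\eta,\,2Z/\varepsilon)$-approximate core numbers and a $(2+\eta,\,2Z/\varepsilon)$-approximate low out-degree ordering.*

*Proof.* First let $Z\ge2^{(\log n)^{2/3}}$. Privacy was shown above. We have $R=O(\log n/\log Z)$, $p=O(R)$, and $J=O(\gamma^{-1}\log(R/\gamma))$. Hence $r=O_\eta(R^3)$.

By Lemma 4.3, the last run removes every node, and $\hat k(v)\ge\mathrm{core}(v)$ for all $v$. If $j(v)=0$, then $\hat k(v)\le2Z/\varepsilon$. Otherwise $v$ survives run $j(v)-1$, so
$$\hat k(v)=(1+\gamma)^2k_{j(v)-1}\le\frac{2(1+\gamma)^3}{1-\gamma}\,\mathrm{core}(v)\le(2+\eta)\,\mathrm{core}(v).$$

Suppose the ordering comes from run $j$. By the upper invariant, each node has at most $(1+\gamma)k_j$ later neighbors. If $j=0$, this is at most $2Z/\varepsilon$. Otherwise some node survives run $j-1$, and the same calculation bounds it by $(2+\eta)d$.

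Now let $Z<2^{(\log n)^{2/3}}$. Then $(\log n/\log Z)^3>\log n$, and ordinary noisy peeling in the manner of [2] suffices. Each run performs $\lceil2\gamma^{-1}\ln n\rceil+1$ rounds. In each round it removes the nodes whose noisy degree in the current set is below $k$.

Split the privacy budget evenly. Whp all noise is then $O_\eta(\log^3n/\varepsilon)\le\gamma k$. Both invariants hold for all nodes with tolerance $\gamma k$, and (5) holds without its last term. The conclusion of Lemma 4.3 follows, and the outputs are analyzed as above. ∎

## 5 Lower Bound on the Number of Rounds

We hide a sign at the root of a tree and copy it down along privately chosen edges. The sign determines the root's core number. To report its own sign, a node needs the signs of its candidate children to have become predictable in an earlier round. Information that arrives in the same round is diluted among many decoys.

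### 5.1 Construction

Fix integers $k\ge2$ and $q,h\ge1$. The following layout is public.

- The root is a *relay* of height $h$.
- A relay of height $\ell\ge1$ is adjacent to $k$ children, called *selectors*.
- Each of these selectors has its own $kq$ *candidates*, arranged in $k$ groups of $q$. The candidates are relays of height $\ell-1$.
- A relay of height $0$ is adjacent to $k$ *leaves* of its own.

Signs and private edges are generated from the top down.

- The root receives a uniform sign in $\{+1,-1\}$.
- A selector inherits its parent's sign. Independently in each group, it chooses a uniform candidate and is joined to it.
- Chosen candidates inherit the selector's sign. All other candidates receive independent uniform signs.
- The leaves of a height-$0$ relay form a clique if its sign is $+1$, and an independent set otherwise.

The maximum degree is $k+1$. If the root has sign $+1$, its connected component has minimum degree at least $k$. If it has sign $-1$, its component is a tree. The root's core number is therefore at least $k$ in the first case and $1$ in the second.

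### 5.2 Theoretical Analysis

Fix an $\varepsilon$-transcript-private algorithm with $\varepsilon\le1$, and fix the coordinator's coins. For continuous messages, read the probabilities below as densities.

The probability of a transcript $\pi_t$ of the first $t$ rounds is a product with one factor per node. A node's factor depends only on its adjacency list, on $\pi_{t-1}$, and on its own message in round $t$. By pure privacy, if a transcript is possible on one graph, its factors are positive on all graphs.

For a relay $u$ and a sign $b$, let $L_u(b)$ be the prior expectation of the product of the factors of all nodes strictly below $u$ in the layout, given that $u$ has sign $b$. Define
$$m_u^t=\frac{L_u(+1)-L_u(-1)}{L_u(+1)+L_u(-1)}\in(-1,1).$$
The root's own adjacency list is fixed, so $m^t_{\rm root}$ is the posterior mean of its sign.

Let $a(\ell,t)$ be the maximum of $(\mathbb E(m_u^t)^2)^{1/2}$ over relays $u$ of height $\ell$. The expectation is over the graph and the transcript. Clearly $a(\ell,0)=0$ and $a(0,t)\le1$.

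**Lemma 5.1.** *For $t\ge1$ and $\ell<h$,*
$$a(\ell+1,t)\le8k^2\Big(a(\ell,t-1)+\frac2{\sqrt q}\,a(\ell,t)\Big).$$

*Proof.* Let $u$ be a relay of height $\ell+1$, and let $v$ be one of its selectors. Index the candidates of $v$ by $(i,c)\in[k]\times[q]$.

Let $g(c_1,\dots,c_k)$ be the product of the factors of $v$ and of its candidates when $v$ makes the choices $c_1,\dots,c_k$. These choices determine all the adjacency lists involved. Moving one chosen edge amounts to two edge changes and affects no other factor. By privacy, changing one argument of $g$ changes its value by a factor of at most $e^2<8$.

Up to a multiplier that does not depend on $b$, the contribution of $v$ and its descendants to $L_u(b)$ is
$$\sum_{c_1,\dots,c_k}g(c_1,\dots,c_k)\prod_{i=1}^k(1+b\,m^t_{i,c_i}).$$
Change $b$ from $-1$ to $+1$ in one factor at a time. The $i$th change multiplies the sum by $(1+\mu_{v,i})/(1-\mu_{v,i})$, where
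$$\mu_{v,i}=\sum_c\omega(c)\,m^t_{i,c}$$
and $\omega$ is the probability vector given by
$$\omega(c)\ \propto\sum_{(c_1,\dots,c_k):\,c_i=c}g(c_1,\dots,c_k)\prod_{j<i}(1+m^t_{j,c_j})\prod_{j>i}(1-m^t_{j,c_j}).$$
The bound on $g$ gives $\omega(c)\le8/q$.

Multiplying over $i$ and $v$ shows that $\operatorname{artanh}m_u^t=\sum_{v,i}\operatorname{artanh}\mu_{v,i}$. Since $\tanh$ is increasing and subadditive on $[0,\infty)$,
$$|m_u^t|\le\sum_{v,i}|\mu_{v,i}|.\tag{6}$$

Fix $v$ and $i$. Let $c^*$ be the chosen candidate of group $i$, and call the other candidates of this group *decoys*. Condition on the following:

- the transcript $\pi_{t-1}$;
- all signs and choices, including $c^*$, except those at or below the decoys;
- the round-$t$ messages of all nodes that are not strictly below a decoy.

This determines $\omega$. Given $c^*$, the decoy subtrees are independent under the prior and have uniform signs. The likelihood factorizes over them. So under our conditioning these subtrees, together with their round-$t$ messages, are still independent.

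By Bayes' rule, the conditional mean of the sign of decoy $c$ is $m^{t-1}_{i,c}$. Once the round-$t$ messages below it are also revealed, the mean becomes $m^t_{i,c}$. Hence the variables $m^t_{i,c}$ for $c\ne c^*$ are conditionally independent, with means $m^{t-1}_{i,c}$. Write
$$\mu_{v,i}=\sum_{c\ne c^*}\omega(c)m^{t-1}_{i,c}+\sum_{c\ne c^*}\omega(c)\big(m^t_{i,c}-m^{t-1}_{i,c}\big)+\omega(c^*)m^t_{i,c^*}.$$

The first term is at most $\frac8q\sum_c|m^{t-1}_{i,c}|$ in magnitude, so its $L^2$ norm is at most $8a(\ell,t-1)$.

By conditional independence, the second term has second moment at most
$$(8/q)^2\sum_c\mathbb E(m^t_{i,c})^2\le64\,a(\ell,t)^2/q .$$
The third term obeys the same bound, because $(m^t_{i,c^*})^2\le\sum_c(m^t_{i,c})^2$.

Summing over the $k^2$ terms of (6) proves the lemma. ∎

**Theorem 5.2.** *Let $\varepsilon\le1$, $\phi\ge1$, $\zeta\ge0$, and $k=\lfloor\phi+2\zeta\rfloor+1$. Suppose an $\varepsilon$-transcript-private algorithm with $r\ge1$ rounds returns $(\phi,\zeta)$-approximate core numbers with probability at least $2/3$ on every $n$-node graph of maximum degree at most $k+1$. Then*
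$$r>\frac{\log n}{30\log(4k)}.$$

*Proof.* Suppose instead that $n\ge(4k)^{30r}$. Put $x=8k^2$, $q=16x^4$, and $h=3r-2$. Then $k^2q\le(4k)^{10}$, and the construction has at most
$$2(k+1)(k^2q)^h\le(k^2q)^{h+1}\le n$$
nodes. Pad it with isolated nodes.

Lemma 5.1 now reads
$$a(\ell+1,t)\le x\,a(\ell,t-1)+\frac{a(\ell,t)}{2x}.$$
Induction on $\ell$, using $a(\ell,0)=0$, gives $a(\ell,t)\le(2x^2)^{t-1}x^{-\ell}$ for all $t\ge1$. In particular,
$$a(h,r)\le(2/x)^{r-1}x^{-1}\le1/32 .$$
So for every value of the coordinator's coins, the root's sign can be guessed with probability at most $\frac12+\frac12\mathbb E|m^r_{\rm root}|\le\frac12+\frac1{64}$.

On the other hand, a correct estimate for the root is at least $k-\zeta$ when the sign is $+1$. It is at most $\phi+\zeta<k-\zeta$ when the sign is $-1$. The algorithm would thus reveal the sign with probability at least $2/3$, a contradiction. ∎

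**Corollary 5.3.** *Fix $\phi>2$ and $\varepsilon\in(0,1]$. Let $\log^5n\le\zeta\le\sqrt n$ and $\rho=\log n/\log\zeta$. The least number of rounds in which an $\varepsilon$-LEDP algorithm computes $(\phi,\zeta)$-approximate core numbers whp is $\Omega(\rho)$ and $O(\rho^3)$. It is bounded as $n\to\infty$ if and only if $\zeta=n^{\Omega(1)}$.*

*Proof.* Apply Theorem 5.2, and Theorem 4.4 with $\eta=\min(1,\phi-2)$ and $Z=\varepsilon\zeta/2$. ∎

## 6 Conclusion

At any constant factor above $2$, the number of rounds needed for LEDP core numbers is governed, up to a polynomial, by $\log n/\log\zeta$. With the polylogarithmic error of Mundra et al., nearly logarithmically many rounds are unavoidable, even on graphs of polylogarithmic degree. With any fixed polynomial error, constantly many rounds suffice on all graphs.

The exact power of $\rho$, between $1$ and $3$, remains open. Our lower bound concerns core numbers under pure privacy, and we have not proved it for orderings or for approximate privacy. It is also open whether the synopsis can be made efficient enough to save rounds at practical graph sizes.
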